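# Optimal Overheads of Objective-Preserving Reductions between Maximum a Posteriori Inference and Maximum Expected Utility Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá reduced maximum a posteriori inference in Bayesian networks (MAP) and maximum expected utility computation in influence diagrams (MEU) to each other, with treewidth increases of at most four and five, and asked for reductions that preserve topology. His reductions are *simulations*: they match MAP variables with policy entries one by one, and preserve the objective up to an affine map. We determine the optimal worst-case overhead of simulations. Both constants can be lowered to two. If input and output variables have at most $c\ge2$ states, neither constant can be lowered to one, whatever the running time and the output size. From MAP to MEU this holds at every treewidth $k\ge4$, and from MEU to MAP at every treewidth above a threshold polynomial in $c$. We also map polytrees to polytrees in both directions (for diagrams with parentless decisions) using one extra state per variable, and show that outputs of bounded in-degree need this state. The lower bounds use no complexity assumption.

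**Keywords:** Bayesian networks, influence diagrams, treewidth, polytrees, lower bounds.

## 1 Introduction

The MAP problem asks for the most probable configuration of some variables of a Bayesian network, with the remaining variables observed or summed out [16]. The MEU problem asks for the best strategy in a limited memory influence diagram [9]. Treewidth and variable cardinality govern the cost of many algorithms for both, so a translation between the problems should keep these parameters small.

Mauá [10] (see also [11]) reduced MAP to MEU with a treewidth increase of at most four, and MEU to MAP with an increase of at most five. Three of those five units come from a procedure for merging value variables [12]. Both reductions may turn a polytree into a loopy graph, and he left open whether this can be avoided.

A lower bound on the overhead needs some restriction on the reductions. At bounded treewidth both decision problems are in NP [16,6], and both are NP-hard at treewidth two with ternary variables [5,13]. Unrestricted polynomial-time reductions can therefore lower any fixed treewidth to two. We keep the property that makes the reductions of [10] useful: each elementary choice of the input becomes one choice of the output, and all solutions keep their values up to a common affine map. We call this a *simulation*. The output graph, its hidden variables and its size are otherwise arbitrary.

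For simulations between instances whose variables have at most $c$ states, we prove that the optimal constant is two in both directions.

- From MAP to MEU, treewidth $k+2$ suffices (Theorem 1). For every $k\ge4$, treewidth $k+1$ does not suffice, even approximately (Theorem 2).
- From MEU to MAP, treewidth $k+2$ suffices (Theorem 3). For every $k\ge k_0(c)=O(c^{11}\log c)$, treewidth $k+1$ does not suffice for exact simulation (Theorem 4). It does suffice if a small error is allowed or if $c\ge k+3$ (Proposition 1).

We also answer the question on topology. Polytrees, with parentless decisions in the case of diagrams, can be simulated by polytrees with $c+1$ states. When the output has bounded in-degree, $c$ states do not suffice in either direction (Theorems 5 and 6).

The upper bounds on treewidth accumulate partial results along a tree. Balada Gaggioli [1] uses this arrangement, with the same increase in width, for sums in polynomial optimization. The lower bounds in [1] concern reformulations by partial sums and are graph-theoretic. Ours must handle outputs whose graphs are unrelated to the input, and we know of no earlier bounds of this kind for MAP and MEU. We use ranks across cuts, as is done for algebraic branching programs [15] and tensor networks [7], and the substitution method for tensor rank [3].

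We first collect facts on tree decompositions (Sec. 2), define the problems and simulations (Sec. 3), and bound ranks across separators (Sec. 4). We then treat the two directions (Secs. 5 and 6) and polytrees (Sec. 7), and close with the remaining questions (Sec. 8).

## 2 Some Facts about Tree Decompositions

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Every edge of the graph lies in a bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width.

The *separator* of a tree edge is the intersection of the bags at its ends. Deleting the edge leaves its two *sides*. Deleting a node $z$ leaves the *branches* at $z$. A decomposition is *$w$-tidy* if its bags have size at most $w+1$, its separators have size at most $w$, and its nodes have degree at most $w+2$.

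**Lemma 1.** *For $w\ge1$, every graph of treewidth at most $w$ has a $w$-tidy decomposition.*

*Proof.* Contract edges until no bag is contained in an adjacent one. At each node $z$, with bag $B$, assign every incident edge to some $X\in B$ outside its separator. For each $X$ used, attach to $z$ a path of new nodes with bag $B\setminus\{X\}$, and move the edges assigned to $X$ to distinct nodes of this path. Old nodes now have degree at most $w+1$, and new nodes at most three. Every edge has a new node as an end, so its separator has size at most $w$. □

**Lemma 2.** *Let $r\ge1$. Place at least $\Delta r+h$ objects on a tree of maximum degree at most $\Delta$, where $\Delta\ge1$, with at most $h$ objects per node. Then every node has a branch with at least $r$ objects, and some edge has at least $r$ objects on each side.*

*Proof.* The first claim is the pigeonhole principle. Let every node select an edge leading to such a branch. There are more nodes than edges, so some edge is selected by both its ends. □

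## 3 Bayesian Networks, Influence Diagrams and Simulations

A *Bayesian network* is a directed acyclic graph with a table $P(X\mid\mathrm{pa}(X))$ for each variable $X$. A MAP instance also specifies MAP variables $\mathbf M$ and evidence $\mathbf E=\mathbf e$. Its *choices* are the MAP variables, and its *objective* is $F(\mathbf m)=P(\mathbf M=\mathbf m,\mathbf E=\mathbf e)$.

An *influence diagram* has chance variables with such tables, decision variables, and childless value variables $V$ with utility tables $U_V(\mathrm{pa}(V))$. The *policy* of a decision $D$ selects an action for each configuration $\pi$ of $\mathrm{pa}(D)$, and we view it as a zero-one probability table. The *choices* are the pairs $(D,\pi)$. The *objective* $F$ is the expected sum of the utilities. Policy tables count towards the size of a diagram.

Both problems ask to maximize $F$. The treewidth of an instance is that of the graph joining any two chance or decision variables that occur in a common table. An instance is *$c$-ary* if every variable has at most $c$ states. We assume that every variable has at least two states. A *polytree* is a directed graph without undirected cycles.

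**Definition 1.** *Let $\mathcal I$ and $\mathcal I'$ be instances with objectives $F$ and $F'$. Assign to each choice of $\mathcal I$ a distinct choice of $\mathcal I'$, map the values of the former injectively to values of the latter, and fix any remaining choices of $\mathcal I'$. Let $\iota$ be the resulting map on solutions. We say that $\mathcal I'$ $\varepsilon$-simulates $\mathcal I$ if, for some such $\iota$ and some constants $\alpha>0$ and $\beta$,*
$$|F'(\iota(x))-\alpha F(x)-\beta|\le\alpha\varepsilon\quad\text{for all }x .$$
*If $\varepsilon=0$, we say that $\mathcal I'$ simulates $\mathcal I$. The simulation is bijective if $\iota$ is.*

The reductions of [10] are bijective simulations. All our constructions are bijective too, while our lower bounds do not assume bijectivity.

## 4 Ranks across Separators

Let $A$ and $B$ be disjoint sets of choices, and fix all other choices. The *matrix of $F$ across $(A,B)$* has entries $F(a,b)$, where $a$ and $b$ range over assignments to $A$ and $B$. Its *centered rank* is the rank of
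$$F(a,b)-F(a,b_0)-F(a_0,b)+F(a_0,b_0),$$
which does not depend on the reference assignments $a_0,b_0$. Centered rank is unchanged by nonzero scaling and by adding a function of $a$ alone or of $b$ alone.

Given a decomposition, we place every table at a node whose bag contains its variables. For a network, the indicators of $M=m$ and $E=e$ count as tables. A choice is placed with its indicator or its policy. In a $c$-ary instance, a decomposition of width $w$ thus has at most $(w+1)c^w$ choices per node. When $\mathcal I'$ simulates $\mathcal I$, we place each choice of $\mathcal I$ where its image lies in the decomposition of $\mathcal I'$.

Split the tables of a network into groups, and let $S$ contain all variables that occur in more than one group. Summing out the other variables gives
$$F=\sum_s\prod_g\varphi_g(s),\tag{1}$$
where $s$ ranges over configurations of $S$ and $\varphi_g$ depends only on the choices in group $g$. With two groups we obtain the following bound.

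**Lemma 3.** *In a $c$-ary network, the matrix of $F$ across the sides of an edge with separator $S$ has rank at most $c^{|S|}$.* □

For diagrams, normalization gives a different bound. A group of tables *owns* a variable if it contains the probability table or policy of that variable. The dimension count below is the one behind the sequence form of a game [17].

**Lemma 4.** *Split the tables of a $c$-ary diagram into three groups, and fix the choices in group 3. Let $S_1,\dots,S_q$ be a topologically ordered list that includes all variables occurring in more than one group. If groups 1 and 2 own none of $S_{p+1},\dots,S_q$, then the matrix of $F$ across their choices has centered rank at most $c^p-1$.*

*Proof.* Let $P_g(s)$ be the product of the probability tables and policies of group $g$, summed over its unlisted variables. Define $W_g(s)$ in the same way, with the total utility of group $g$ as an extra factor. Then
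$$F=\sum_s\bigl(P_1\,(W_2P_3+P_2W_3)+P_2\,W_1P_3\bigr)(s).\tag{2}$$

Fix $g\in\{1,2\}$, and clamp the listed variables that $g$ does not own to their values in $s$. The probability tables and policies of $g$ then form a Bayesian network. Let $P^j_g$ be the probability, in this network, that the owned variables among $S_1,\dots,S_j$ agree with $s$. By the topological order, it depends on $s$ only through $s_1,\dots,s_j$. Also $P_g^0=1$ and $P_g^p=P_g$.

If $g$ does not own $S_j$, then $P^j_g=P^{j-1}_g$. If it does, then $\sum_{s_j}P^j_g=P^{j-1}_g$. Regard these probabilities as functions of the choices of $g$. Passing from $j-1$ to $j$ enlarges their span by at most $(c-1)c^{j-1}$ dimensions, and only for the owner of $S_j$.

Hence the functions $P_g(s)$ are spanned by the constant $1$ and $r_g$ further functions, where
$$r_1+r_2\le\sum_{j=1}^p(c-1)c^{j-1}=c^p-1 .$$
Expand the leading factors $P_1$ and $P_2$ in (2) accordingly. This writes $F$ as a function of $a$, plus a function of $b$, plus $r_1+r_2$ matrices of rank at most one. □

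## 5 Reducing MAP to MEU

Both upper bounds use the following arrangement of binary variables (compare [1]). It needs a tree decomposition, which can be found in linear time for fixed width [2].

**Transformation 1.** *Take a decomposition of width $k$ and a list of sets of variables, each contained in a bag.*

1. *Contract edges until no bag is contained in an adjacent one. Root the tree, and assign each listed set to a node whose bag contains it.*
2. *The items of a node $z$ are its assigned sets and its children, in any order. If there are $q$ items, add binary variables $Z_{z,0},\dots,Z_{z,q}$, and write $Z_z=Z_{z,q}$.*
3. *Leave $Z_{z,0}$ parentless. If the $j$-th item is a set $R$, give $Z_{z,j}$ the parents $\{Z_{z,j-1}\}\cup R$. If it is a child $y$, give $Z_{z,j}$ the parents $Z_{z,j-1}$ and $Z_y$.*

*The output variable $Z_*$ is $Z_z$ for the root $z$.*

**Lemma 5.** *The result has a decomposition of width at most $k+2$ in which every original bag is contained in a bag.*

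*Proof.* Replace each node $z$, with bag $B_z$, by a path of bags. The path starts with $B_z\cup\{Z_{z,0}\}$ and continues with $B_z\cup\{Z_{z,j-1},Z_{z,j}\}$ for $j=1,\dots,q$. If item $j$ is a child $y$, join the bag for $j$ to the last bag of $y$ through the bag
$$(B_z\cap B_y)\cup\{Z_{z,j-1},Z_{z,j},Z_y\}.$$
Step 1 ensures that $|B_z\cap B_y|\le k$, so all bags have size at most $k+3$. Each new variable shares a bag with all its parents, and the bags containing any variable are connected. □

**Theorem 1.** *From a $c$-ary MAP instance and a decomposition of width $k$, one can construct in polynomial time a $c$-ary diagram of treewidth at most $k+2$ that simulates it bijectively.*

*Proof.* List the tables $P(M\mid\mathrm{pa}(M))$ of the MAP variables and the indicators of the evidence. Turn each MAP variable into a parentless decision, and keep the other variables as they are. Apply Transformation 1 to the scopes of the listed tables.

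Set $Z_{z,0}=1$. Let $Z_{z,j}=1$ with probability $Z_{z,j-1}\psi(R)$ if item $j$ is the scope $R$ of a listed table $\psi$, and with probability $Z_{z,j-1}Z_y$ if it is a child $y$. Given the original variables, $Z_*=1$ has probability equal to the product of the listed tables. A single value variable with utility $Z_*$ therefore has expectation $P(\mathbf M=\mathbf m,\mathbf E=\mathbf e)$. □

For the lower bounds we write
$$d=c^k,\qquad N=2d(k+3)+(k+2)c^{k+1}.$$
Our hard instances have *classes* of $N$ choices each. A set of choices, or a part of a tree, is *rich* in a class if it contains at least $2d$ of its choices. In a $(k+1)$-tidy decomposition of a $c$-ary instance, Lemma 2 applies to each class with $r=2d$.

**Theorem 2.** *For every $c\ge2$ and $k\ge4$ there are a $c$-ary MAP instance of treewidth $k$ and an $\varepsilon>0$ such that no $c$-ary diagram of treewidth at most $k+1$ $\varepsilon$-simulates it.*

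*Proof.* Take hidden uniform roots $X_1,\dots,X_{k+1}$ with $c$ states each. Class $i$ consists of $N$ binary MAP variables whose parents are all the roots except $X_i$. Each equals $1$ with probability $\lambda_i(x)/(1+\lambda_i(x))$, where $\lambda_i$ maps the $d$ parent configurations bijectively to $\{2,\dots,d+1\}$. There is no evidence, and the treewidth is $k$. If $n_i$ variables of class $i$ equal $1$, then
$$F=\sum_x w(x)\prod_i\lambda_i(x)^{n_i}$$
for some weights $w(x)>0$.

Call a set of choices *good* if it is rich in two classes. Let $A$ and $B$ be disjoint good sets, and set all other choices to $0$. We claim that the centered rank across $(A,B)$ is at least $c^{k+1}$.

The matrix has the form $\sum_xw(x)\varphi_x(a)\psi_x(b)$. By Vandermonde's determinant, the functions $(n,n')\mapsto\lambda^n\mu^{n'}$ on $\{0,\dots,d\}^2$, for $\lambda,\mu\in\{1,\dots,d+1\}$, are linearly independent. For $i\ne i'$, the pair $(\lambda_i(x),\lambda_{i'}(x))$ determines $x$ and differs from $(1,1)$. So the $c^{k+1}$ functions $\varphi_x$ are independent modulo constants, and so are the $\psi_x$. This proves the claim.

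There are finitely many pairs $(A,B)$, and a nonzero minor stays nonzero under small perturbations. Choose $\varepsilon>0$ so that the claim holds for every function within $\varepsilon$ of $F$. Suppose that a $c$-ary diagram with a $(k+1)$-tidy decomposition $\varepsilon$-simulates the instance. Then the claim holds for its objective as well.

Suppose first that every node has a good branch. As in Lemma 2, some edge then has two good sides. Apply Lemma 4 with these sides as groups 1 and 2, and the separator as the list. The centered rank is at most $c^{k+1}-1$, a contradiction.

Otherwise some node $z$ has no good branch. Each class is rich in some branch at $z$, so there are $k+1\ge5$ distinct branches that are rich in distinct classes. List the bag of $z$ in topological order. At most one branch owns the last variable. Take four of the other rich branches, and let two form group 1 and two form group 2. The remaining tables form group 3. Groups 1 and 2 are good, yet Lemma 4 applies with $p\le k+1$. This is again a contradiction. □

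## 6 Reducing MEU to MAP

Consider a diagram with $n\ge1$ value variables. Following Cooper [4], rescale all utilities by one increasing affine map to obtain tables $\hat U_V$ with entries in $[0,1]$. Build a network as follows. The averaging in step 4 extends that of [12].

1. Keep the chance variables and their tables. Turn each decision into a uniform root.
2. For each choice $(D,\pi)$, add a MAP variable $M_{D,\pi}$ whose parents are $D$ and the former parents of $D$. It copies $D$ if those parents are in configuration $\pi$, and is otherwise uniform on the states of $D$.
3. Remove the value variables, and apply Transformation 1 to their parent sets. Let $\nu(Z)$ count the listed sets that feed into $Z$, directly or through other variables added in this step.
4. If $\nu(Z)=0$, set $Z=0$. Otherwise write $Z=Z_{z,j}$ and $Z'=Z_{z,j-1}$. According to the type of item $j$, let $Z=1$ with probability
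$$\frac{\nu(Z')Z'+\hat U_V}{\nu(Z)}\qquad\text{or}\qquad\frac{\nu(Z')Z'+\nu(Z_y)Z_y}{\nu(Z)} .$$
5. Take $Z_*=1$ as the evidence.

**Theorem 3.** *From a $c$-ary diagram and a decomposition of width $k$, this procedure constructs in polynomial time a $c$-ary MAP instance of treewidth at most $k+2$ that simulates it bijectively.*

*Proof.* Suppose that $D$ has $s$ states and $r$ parent configurations. Its uniform table and the tables of the $M_{D,\pi}$ multiply to $s^{-r}$ times the policy encoded by $\mathbf m$. So for each configuration $x$ of the original variables, $P(\mathbf m,x)=C\,P_{\mathbf m}(x)$. Here $C>0$ is a constant and $P_{\mathbf m}$ is the distribution induced by the strategy $\mathbf m$.

By induction, $P(Z=1\mid x)$ is the average of the $\nu(Z)$ rescaled utilities that feed into $Z$. Hence
$$P(\mathbf m,Z_*=1)=\frac Cn\sum_V\mathbb E_{\mathbf m}[\hat U_V].$$
Take the decomposition of Lemma 5, and attach a leaf bag for each $M_{D,\pi}$ and its parents. These bags have size at most $k+2$. □

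The matching lower bound takes more work, since comparing ranks across a single edge no longer suffices. We build a diagram that forces two separators at one node to be almost saturated. We then show that the node has no room to add a further utility.

### 6.1 Counters

List the words of $\{0,\dots,c-1\}^k$ cyclically so that consecutive words differ in one position, as in the modular Gray code. Number them $0,\dots,d-1$, giving the all-zero word the number $d-1$. We call these numbers *states*.

A *counter* starts from $k$ variables, its registers. Each subsequent variable has the current registers as parents and replaces one of them. There are $N$ rounds, and round $t$ has two steps.

1. A state $x<d-1$ advances to $x+1$ with probability $1/2$. This takes $d-1$ chance variables, which handle $x=d-2,\dots,0$ in that order.
2. A decision replaces the register in which states $d-1$ and $0$ differ. We fix its policy to leave all states other than $d-1$ unchanged. The remaining choice either keeps state $d-1$ (written $u_t=0$) or resets it to $0$ (written $u_t=1$).

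Restricting the policies in this way is harmless in a lower bound. Write $1_t$ for the assignment $u$ whose only reset is in round $t$.

Let $h_s(x)$ be the probability of not being in state $d-1$ after $s$ rounds without resets, starting from $x$. Then
$$h_s(x)=2^{-s}p_x(s),\qquad p_x(s)=\sum_{i=0}^{d-2-x}\binom si .$$
The polynomial $p_x$ has degree $d-2-x$ for $x\le d-2$, and $p_{d-1}=0$.

Let $q_u$ be the distribution of the final state when the counter starts at $d-1$. Let $v_u(x)$ be the probability of not ending at $d-1$ when starting from $x$, minus $h_N(x)$. Thus $v_0=0$.

Applying Rolle's theorem $d-1$ times gives the following fact.

(R) *If $\theta\in\{2,1/2\}$, $\deg p\le d-2$, and $a\theta^t=p(t)$ at $d$ distinct points, then $a=0$ and $p=0$.*

**Lemma 6.** *Let $A$ and $B$ be sets of $d$ rounds.*

*(a) The vectors $q_0$ and $q_{1_t}$, $t\in A$, span $\mathbb R^d$.*

*(b) The vectors $v_{1_t}$, $t\in A$, form a basis of $\mathbb R^d$.*

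*(c) If all of $A$ precedes all of $B$, then the $A\times B$ matrix $H(t,t')=(v_{1_t+1_{t'}}-v_{1_t}-v_{1_{t'}})(d-1)$ has rank $d-1$.*

*Proof.* (a) The vector $q_0$ is the point mass at $d-1$, and $q_{1_t}(x)=2^{t-N}\binom{N-t}{x}$ for $x\le d-2$. These binomial coefficients are polynomials in $t$ of degrees $0,\dots,d-2$, so their evaluations on $A$ have rank $d-1$.

(b) We have $v_{1_t}(x)=(1-2^{-t}p_x(t))\,h_{N-t}(0)$, and the last factor is positive. Suppose that $\sum_x\gamma_x(1-2^{-t}p_x(t))=0$ on $A$. By (R), $\sum_x\gamma_x=0$ and $\sum_x\gamma_xp_x=0$. Hence every $\gamma_x$ is zero, and the square matrix $(v_{1_t}(x))$ is nonsingular.

(c) A reset at $t$ lowers by $h_{t'-t}(0)$ the probability that the reset at $t'$ takes effect. So
$$H(t,t')=-2^{t-t'}p_0(t'-t)\,h_{N-t'}(0).$$
The coefficients of $p_0(t'-t)$ in the monomials $t^it'^j$, $0\le i,j\le d-2$, form an anti-triangular matrix with nonzero anti-diagonal. Multiplying by Vandermonde matrices of full column rank, and scaling rows and columns, preserves its rank $d-1$. □

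*Remark 1.* Any two disjoint sets of $2d$ rounds contain subsets of size $d$ of which one precedes the other. To see this, compare their $d$-th smallest elements.

### 6.2 The Hard Diagram

Define a diagram $\mathcal J$ as follows.

1. Counter $0$ starts from deterministic roots in state $d-1$. Its final registers are $X_1,\dots,X_k$.
2. A decision $D$ with $c$ actions has parents $X_1,\dots,X_k$. We denote its $d$ choices by $m_\pi$.
3. For $i=1,\dots,k$, counter $i$ starts from $D$ and the registers $X_j$ with $j\ne i$. One value variable pays $1$ if its final state is not $d-1$. Another pays $-h_N(x)$, where $x$ is its starting state.

After the first $k$ roots, each variable is attached to an existing clique of size $k$. So $\mathcal J$ has treewidth $k$.

Class $i$ consists of the reset choices $u^i$ of counter $i$. Let $\mathcal V_i$ be the space of functions of $(\pi,a)$ that do not depend on $\pi_i$. With $Q=q_{u^0}$ and $U_i=v_{u^i}\in\mathcal V_i$, the objective is
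$$F=\sum_\pi Q(\pi)\sum_{i=1}^kU_i(\pi,m_\pi).\tag{3}$$
From now on, reset choices and choices $m_\pi$ that are not being varied are set to $0$. Put
$$K=8c^4,\qquad L=\lceil c\ln K\rceil,\qquad \delta=cd/K=c^{k-3}/8 .$$
A sum of $L$ distinct spaces $\mathcal V_i$ has codimension $cd(1-1/c)^L\le\delta$. Indeed, its orthogonal complement consists of the functions that sum to zero along each of the $L$ corresponding coordinates.

Call disjoint sets of choices $(A,B)$ a *wide pair with defect $n$* if the following hold:

- $A$ consists of $2d$ choices of class $0$, $2d$ choices of a class $i\ge1$, and some of the $m_\pi$;
- $B$ consists of $2d$ choices from each of $L$ further classes, and some of the $m_\pi$;
- exactly $n$ of the $m_\pi$ lie in neither set.

**Lemma 7.** *(a) The matrix of $F$ across a wide pair with defect $n$ has rank at least $cd-cn-\delta$.*

*(b) If $n=0$, and $A$ and $B$ are enlarged by disjoint sets of $2d$ choices from one unused class $j$, then the rank is at least $cd-\delta+d-1-c$.*

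*Proof.* (a) Let $\Pi_A$ and $\Pi_B$ index the choices $m_\pi$ in $A$ and $B$. Let $U_B$ be the sum of the $L$ utilities controlled by $B$. By Lemma 6(b), its values span a space of codimension at most $\delta$. The row space contains the following functions of the column:

(i) $U_B(\pi,a)$ for $\pi\in\Pi_A$ and every $a$, and $U_B(\pi,m_\pi)$ for $\pi\in\Pi_B$;

(ii) the indicator of $m_\pi=a$, for $\pi\in\Pi_B$ and $a\ne0$.

To obtain (i), set $U_i=0$ in (3) and use Lemma 6(a) to combine values of $Q$ into the point mass at $\pi$. To obtain (ii), subtract such rows from the corresponding rows with $U_i=v_{1_t}$. Then use Lemma 6(b) to combine the $v_{1_t}$ into the indicator of action $a$, which lies in $\mathcal V_i$.

On the columns with $U_B=0$, the functions (i) vanish and the functions (ii) are independent. Their dimensions therefore add. On the columns where all choices $m_\pi$ in $B$ are $0$, the functions (i) evaluate $U_B$ at $c|\Pi_A|+|\Pi_B|$ distinct points. So the rank is at least
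$$(c-1)|\Pi_B|+c|\Pi_A|+|\Pi_B|-\delta=cd-cn-\delta .$$

(b) Select $d$ rounds of class $j$ on each side, as in Remark 1. For each selected round $t$ in $A$, take the row with only that reset and subtract the all-zero row. Do the same for the columns. Together with the matrix $F_0$ of part (a), these rows and columns give
$$\begin{pmatrix}F_0&*\\ C&H\end{pmatrix}.$$
In the new rows, $Q$ is the point mass at the all-zero word $\mathbf 0$. In the new columns all $m_\pi$ are $0$, so counter $j$ starts in state $d-1$. Thus $H$ is the matrix of Lemma 6(c) or its transpose. The columns of $C$ depend only on $m_{\mathbf 0}$, so $C$ has rank at most $c$. Replacing $C$ by zero changes the rank by at most $c$ and leaves a block triangular matrix, which gives the bound. □

### 6.3 The Lower Bound

Let
$$k_0(c)=4+2c^3L\bigl(1+c^3(2K+1)\bigr)=O(c^{11}\log c).$$
In the next two lemmas we suppose that $k\ge k_0(c)$ and that a $c$-ary network with a $(k+1)$-tidy decomposition simulates $\mathcal J$. We write $G=\alpha F+\beta$ for its objective on the choices of $\mathcal J$.

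**Lemma 8.** *Suppose that one branch at a node is rich in class $0$, and $p$ other branches are rich in $p$ distinct nonzero classes, one each. Then $p\le c^3$.*

*Proof.* Number these classes $1,\dots,p$, and vary each class only within its own branch. Then
$$G=G_0(u^0)+\alpha\sum_{j=1}^p\sum_\pi Q(\pi)U_j(\pi,0),\tag{4}$$
with $G_0=\beta$. By (1), this is a sum of at most $c^{k+2}$ products $f_0(u^0)\cdots f_p(u^p)$. We show by induction on $p$ that any function of the form (4), with arbitrary $G_0$, needs at least $pc^{k-1}$ such products. The case $p=0$ is trivial.

By Lemma 6(a,b), the functions of $u^p$ obtained by fixing the other arguments span $c^{k-1}$ dimensions modulo constants. Hence some $c^{k-1}$ of the factors $f_p$ are independent modulo constants. Choose a linear functional on functions of $u^p$ that annihilates these factors and maps the constant $1$ to $1$. Applying it to (4) removes at least $c^{k-1}$ products. It leaves a function of the form (4) with $p-1$ classes and a new $G_0$. This completes the induction, and $pc^{k-1}\le c^{k+2}$ follows. □

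**Lemma 9.** *No node has two branches containing, respectively, the sets $A$ and $B$ of a wide pair with defect at most $d/K$, while the rest of the tree is rich in a class $j$ unused by the pair.*

*Proof.* Suppose that such a node exists. By adding states of probability zero and isolated variables, we may assume that its bag consists of exactly $k+2$ variables with exactly $c$ states each. Within the bag, enlarge the separators of the two branches to sets $S_A$ and $S_B$ of size $k+1$.

Vary $A$, $B$, and $d$ choices $u$ of class $j$ in the rest of the tree. By (1),
$$G(a,u,b)=\varphi_a^{\top}T_u\,\psi_b ,$$
where $\varphi_a,\psi_b\in\mathbb R^{cd}$ are indexed by the configurations of $S_A$ and $S_B$. An entry of $T_u$ vanishes unless its two indices agree on $S_A\cap S_B$, which has at least $k$ variables. So all $T_u$ are block diagonal, with the same blocks, each of order at most $c$.

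By Lemma 7(a), the matrix $G(a,0,b)$ has rank at least $cd-s$, where $s=2\delta+1$. The last unit accounts for $\beta$. The vectors $\varphi_a$ therefore span a space of codimension at most $s$, and so do the $\psi_b$.

By Lemma 6(b), each $v\in\mathcal V_j$ has a unique expression $\sum_t\gamma_tv_{1_t}$ over the $d$ varied rounds. Put $\Gamma_v=\sum_t\gamma_t(T_{1_t}-T_0)$. By (3),
$$\varphi_a^\top\Gamma_v\,\psi_b=\alpha\sum_\pi Q(\pi)\,v(\pi,m_\pi).$$
Restrict $v$ to the functions in $\mathcal V_j$ that ignore the action. They form a space of dimension $c^{k-1}$. On this space $v\mapsto\Gamma_v$ is injective, because the values of $Q$ span $\mathbb R^d$. Moreover, the right-hand side does not depend on $b$, so it has rank at most one. Sylvester's rank inequality gives $\operatorname{rank}\Gamma_v\le2s+1$.

A real vector space is not a finite union of proper subspaces. So some $\Gamma_v$ is nonzero in every block in which any of these matrices is nonzero. There are therefore at most $2s+1$ such blocks, and
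$$c^{k-1}\le c^2(2s+1)=c^{k-1}/2+3c^2 .$$
This is false for $k\ge6$. □

**Theorem 4.** *For every $c\ge2$ and $k\ge k_0(c)$, the $c$-ary diagram $\mathcal J$ has treewidth $k$, and no $c$-ary MAP instance of treewidth at most $k+1$ simulates it.*

*Proof.* Suppose that one does, and take a $(k+1)$-tidy decomposition of it. We find a node forbidden by Lemma 9.

*Marking edges.* By Lemma 2, each class has an edge whose two sides are both rich in it. Call this edge the *mark* of the class. We make the marks distinct by subdividing edges, using their separators as the new bags.

One side of the mark of class $0$ contains at least $k/2$ other marks. Root this side at the end of that mark, and consider only its nodes and marks. The parent branch of every node is rich in class $0$, and in every class whose mark is not below the node. We regard a child branch as including the edge to the child. It is rich in the classes of all its marks. By Lemma 8, at most $c^3$ child branches of a node contain marks.

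Call a node *large* if at least $L$ marks lie below it. The large nodes form a subtree $T^*$ containing the root. Suppose that an edge of $T^*$ is marked and that some other mark is not below it. Lemma 7(b) then applies across this edge, and $G$ has rank at least $cd-\delta+d-2-c>cd$. This contradicts Lemma 3. Consequently $T^*$ contains at most one mark.

*Counting junctions.* A *junction* is a node that has a large child and has marks in at least two child branches. Let $J$ be the number of junctions. Only junctions can have several large children, so $T^*$ has at most $1+(c^3-1)J$ leaves.

Every mark outside $T^*$ lies in a child branch that leads from a junction, or from a leaf of $T^*$, to a child that is not large. Such a branch has at most $L$ marks. Hence
$$k/2\le1+c^3L(1+c^3J),$$
and the definition of $k_0$ gives $J\ge2K+2$.

Call a junction *simple* if at most one of its child branches contains other junctions. In a rooted forest, the leaves outnumber the nodes with several children. Applied to the ancestor order on junctions, this shows that at least half of them are simple. At most one junction has all marks below it. So there are $K$ simple junctions that each have a mark not below them.

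*Selecting a junction.* At each of these, select a child branch with a large child, taking the branch that contains other junctions if there is one. Let the *remainder* consist of the junction and its other child branches. The $K$ remainders are pairwise disjoint, because a junction below a simple junction lies in the selected branch. Hence one remainder holds at most $d/K$ of the choices $m_\pi$.

At this junction, the parent branch and the selected branch contain a wide pair with defect at most $d/K$. The remainder contains a mark, so it is rich in a further class. This contradicts Lemma 9. □

Unlike Theorem 2, Theorem 4 needs both exactness and a threshold that grows with $c$.

**Proposition 1.** *Let $c\ge2$ and $k\ge1$, and consider only $c$-ary instances.*

*(a) For every $\varepsilon>0$, every diagram of treewidth $k$ is bijectively $\varepsilon$-simulated by a MAP instance of treewidth at most $k+1$.*

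*(b) If $c\ge k+3$, this also holds with $\varepsilon=0$.*

*(c) Some diagram of treewidth $k$ is simulated by no MAP instance of treewidth at most $k$.*

*Proof.* (a) Perform steps 1 and 2 of the reduction. Replace each of the $n$ value variables by an observed binary leaf with likelihood $(1+\eta\hat U_V)/2$, where $0<\eta\le1/n$. Every new leaf has at most $k+1$ parents, all in one bag. The objective is proportional to $1+\eta\sum_V\mathbb E_{\mathbf m}[\hat U_V]+\theta$, where $0\le\theta\le n^2\eta^2$. Take $\eta$ small enough. This is the first-order expansion familiar from border rank [3].

(b) Make the utilities positive, take a $k$-tidy decomposition, and perform steps 1 and 2. Give each tree node $z$ a variable $Y_z$ that points to $z$ itself or to a neighbor. For each edge, add a zero-one factor requiring exactly one end to point to the other. In the allowed configurations one node points to itself and all others point towards it, and there is one such configuration per node.

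Add a factor at $z$ that equals the total utility placed at $z$ if $Y_z=z$, and equals $1$ otherwise. Summing out the pointers gives the total utility. Add $Y_z$ to the bag of $z$, and subdivide each edge by a bag containing its separator and its two pointers. With the leaf bags of the MAP variables, this covers all factors with width at most $k+1$. A normalized product of nonnegative factors on the bags of a decomposition is the distribution of a Bayesian network of at most that width [9].

(c) Take one counter that starts at $d-1$, and pay $1$ for each reset that takes effect. The treewidth is $k$. Lemmas 1 and 2 and Remark 1 give an edge of the simulating network, with separator of size at most $k$, that separates $d$ rounds from $d$ later rounds. Use assignments with at most one reset per side, and subtract the zero row and the zero column from the others. The matrix of $G/\alpha$ becomes
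$$\begin{pmatrix}*&g^\top\\ f&H\end{pmatrix},\tag{5}$$
where $f$ and $g$ are all-one vectors and $H(t,t')=-2^{t-t'}p_0(t'-t)$. As in Lemma 6(c), $H$ has rank $d-1$. By (R), $f$ is outside its column space and $g$ is outside its row space. So (5) has rank $d+1$, contrary to Lemma 3. □

## 7 Reducing Polytrees to Polytrees

In a polytree, a policy affects the expected utility only through the marginal distribution of its decision, and the dependence is affine. Arcs into decisions can therefore be deleted without changing the maximum expected utility. We accordingly take the input diagrams to have parentless decisions.

**Theorem 5.** *Every $c$-ary MAP instance on a polytree is bijectively simulated by a $(c+1)$-ary polytree diagram with one value variable. Every $c$-ary polytree diagram with parentless decisions is bijectively simulated by a $(c+1)$-ary MAP instance on a polytree. Both constructions take polynomial time and increase the maximum in-degree by at most three.*

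*Proof. From MAP to MEU.* Join each probability table and each evidence indicator to its variables. This gives a forest. Connect it using constant tables equal to $1$, and root it at a variable. Working upwards, we create an output variable for each node. It ranges over the states of a variable $X$ and an extra state $\bot$, where $X$ is the node itself or, for a table, its parent.

- At a table $\psi$, if no child outputs $\bot$ and the children output $y$, then output each $x$ with probability $\psi(x,y)/c$. All remaining probability goes to $\bot$.
- At a variable $X$, start from a parentless decision if $X$ is a MAP variable, and from a uniform root otherwise. Compare this value with the children's outputs one at a time, using a chain of variables with two parents each. Keep the value if all agree, and output $\bot$ otherwise.

Outputs of disjoint subtrees are independent. By induction, the probability of output $x$ is the sum-product message of the node at $x$, with the MAP variables clamped, times a positive constant independent of $x$ and $\mathbf m$. Paying $1$ when the root does not output $\bot$ gives a positive multiple of $F$. Every variable has one child, so the diagram is a polytree.

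*From MEU to MAP.* Drop parentless value variables and rescale the utilities to $[0,1]$. Connect the diagram using value variables of utility zero. Insert copies so that every variable has at most two children. Give each arc a variable ranging over the states of its tail and $\bot$, and call the arc *active* if its value is not $\bot$. Give each decision $D$ a MAP variable $M_D$. At each node, define a factor on the incident arcs.

- If all incoming arcs are active, with values $\pi$, and exactly one outgoing arc is active, with value $x$, the factor is $P(x\mid\pi)$. At a decision $D$ it is the indicator of $x=M_D$.
- At a value variable $V$ whose incoming arcs are all active, with values $\pi$, it is $\hat U_V(\pi)$.
- If exactly one incoming arc is inactive and no outgoing arc is active, it is $1$.
- In all other cases it is $0$.

Let active arcs point forwards and inactive arcs backwards. In a configuration of nonzero weight, each node has exactly one arc pointing away from it, except that a value variable may have none. Counting edges shows that exactly one value variable $V$ has none, and then all arcs point towards $V$. Conversely, each $V$ determines one such pattern of active arcs.

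In this pattern the active arcs form disjoint trees, each directed towards one node. Summing over their values gives $\mathbb E_{\mathbf m}[\hat U_V]$ for the tree ending at $V$, and $1$ for every other tree. The total weight is therefore $\sum_V\mathbb E_{\mathbf m}[\hat U_V]$.

Finally, make the arc variables and the $M_D$ uniform roots, and let each factor be the likelihood of an observed binary child. The resulting graph is a subdivision of the diagram with pendant nodes $M_D$, so it is a polytree. □

For $c=2$ and a single value variable, the need for an extra state from MAP to MEU follows from [5,14] if P $\ne$ NP. For simulations it holds unconditionally, for every $c$, with any number of value variables, and in both directions.

**Theorem 6.** *For every $c\ge2$ and $p\ge1$ there are a $c$-ary MAP instance on a tree, and a $c$-ary polytree diagram with parentless decisions and in-degree two, neither of which is simulated by a $c$-ary polytree instance of the other problem with in-degree at most $p$.*

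*Proof.* Take a bag for the scope of each table of the simulating polytree. Connect the bags containing a variable $X$ through a path of bags $\{X\}$, and link any components in a path. All separators have size at most one. Degrees and numbers of choices per node are bounded in terms of $c$ and $p$. So if the input has sufficiently many choices, Lemma 2 gives an edge with at least $2c$ of them on each side.

For the MAP instance, take a hidden uniform root with $c$ states and many binary MAP children. Their odds of being $1$ are $2,\dots,c+1$ in the respective states of the root. The Vandermonde argument of Theorem 2 gives centered rank $c$ across the edge. Lemma 4 allows at most $c-1$.

For the diagram, take a counter with $k=1$ and $d=c$, starting in state $c-1$, with sufficiently many rounds. Implement round $t$ as one chance variable whose parents are the previous state and a parentless binary decision $u_t$. Pay $1$ if the final state is not $c-1$, and pay $\gamma_tu_t$ for each $t$. This diagram is a polytree.

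Across the edge we obtain a matrix of the form (5). Here $H$ is the matrix of Lemma 6(c), of rank $c-1$, and the entries of $f$ and $g$ are $v_{1_t}(c-1)+\gamma_t$. We want $f$ outside the column space of $H$ and $g$ outside its row space, for every possible pair of sets of rounds. This excludes finitely many proper affine subspaces, so suitable rational $\gamma_t$ exist. The rank is then $c+1$, whereas Lemma 3 allows at most $c$. □

## 8 Conclusions

For simulations that keep a fixed bound on cardinalities, the optimal worst-case increase in treewidth between MAP and MEU is two in each direction. For simulations between polytrees of bounded in-degree, with parentless decisions, the optimal increase in cardinality is one in each direction. The two directions differ when small errors are allowed: one extra unit of treewidth then suffices from MEU to MAP, but not from MAP to MEU.

We have not determined the overhead at every individual treewidth. The cases $k\le3$ from MAP to MEU remain open. From MEU to MAP the overhead is one for $1\le k\le c-3$ and two for $k\ge k_0(c)$, and we do not know which value it takes in between. Our threshold $k_0(c)$ is large even for binary variables. It is also open whether the lower bounds extend to reductions that preserve only the ranking of solutions.
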